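\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of uniqueness for phase retrieval\\ with background information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is in general not determined by its Fourier power spectrum. Yuan and Wang showed that a real signal of length $n$ is determined exactly when a known background is placed next to it, in two situations: a deterministic one with full oversampling, and a Gaussian one in which oversampling is optional. We derive both from one short lemma. It selects $n$ linear equations in which a chosen element of the background occurs on the diagonal and nowhere else. Uniqueness can therefore fail only when that element is an eigenvalue of a matrix that does not depend on it. The proof keeps the original thresholds, covers all signals simultaneously, and needs only one element of the background to be random. A separate argument shows that the thresholds for the Gaussian background are optimal for simultaneous uniqueness.\\
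$\mathbf{keywords}$:~~phase retrieval,~~uniqueness,~~background information,~~auto-correlation
\end{abstract}

\section{Introduction}
Fourier phase retrieval asks for a signal when only the intensities of its Fourier transform are recorded, as happens in crystallography, astronomy and diffraction imaging \cite{BBE}. For a signal $\mathbf{z}$ of length $N\leq m$, the problem reads
\begin{eqnarray}
&\mathbf{Find}~\mathbf{z}&\nonumber\\
&\mathrm{s.t.}~b_i=|\mathbf{F}_i^*\mathbf{z}|^2,~i=1,\cdots,m,&\label{pr}
\end{eqnarray}
where $\mathbf{F}_i^*\mathbf{z}=\sum_{s=1}^{N}z_se^{-2\pi ji(s-1)/m}$ and $j=\sqrt{-1}$.

A global phase, a shift and a conjugate reflection all leave $\mathbf{b}$ unchanged. In two or more dimensions, with enough oversampling, almost every signal has only these trivial ambiguities \cite{Hayes}. In one dimension there are usually many others \cite{BP15}, so further information is needed.

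Knowing a part of the signal is one such kind of information. When $m\geq 2N-1$, one known off-center element determines almost every signal \cite{BP16}, and the first half of the elements determines every signal whose support has length $N$ \cite{NQL,BP15}; see \cite[Section 3.2.1]{BBE}. Holography likewise uses a known reference to make part of the auto-correlation linear in the unknown object \cite{GF}. For an adjacent reference and full oversampling, this gives a triangular system \cite{BSLLC}.

Yuan and Wang \cite{YW} studied a real signal $\mathbf{x}$ of length $n$ followed by a known background $\mathbf{y}$ of length $k$. Their main result \cite[Theorems 1 and 3]{YW} says that no ambiguity remains, not even a trivial one, in either of the following situations:
\begin{itemize}
\item $k\geq n$, $m\geq2(n+k)-2$ and $y_k\neq0$;
\item $m=n+k+p$ with $p\geq0$, the $y_l$ are i.i.d.\ $\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$, and
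\begin{equation}\label{yw}
k\geq\begin{cases}
\max(3n-2-p,\,n)&\text{if $m-2n+1$ is odd},\\
\max(3n-1-p,\,n)&\text{if $m-2n+1$ is even}.
\end{cases}
\end{equation}
In this situation the conclusion holds with probability 1.
\end{itemize}

The two situations have separate proofs in \cite{YW}. The first recovers the non-periodic auto-correlation and solves a triangular system. In the second, aliasing destroys the triangular form. That proof counts all the linear equations, assembles them into a rectangular Hankel-plus-Toeplitz matrix, folds the matrix along its central symmetry, and distinguishes cases by parity and by the size of $p$. It ends with the fact that a nonzero polynomial in several Gaussian variables is almost surely nonzero. This step needs a background for which the matrix has full rank, whose existence is asserted there without an example. The later paper \cite{YYLW} follows the same scheme in higher dimensions. We know of no other proof for the second situation.

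In this paper, one square system replaces both arguments. For any $l$ with $n\leq l\leq k$ and $m\geq2(n+l)-2$, we read off from the data that
\[
(y_l\mathbf{I}+\mathbf{B})\mathbf{x}=\mathbf{c},\qquad\text{where $\mathbf{B}$ does not involve $y_l$.}
\]
The first situation is $l=k$ and the second is $l=n$. No counting, folding or parity cases are needed, and neither is the result on polynomials in several variables. We use only Fourier inversion and the fact that an $n\times n$ matrix has at most $n$ eigenvalues.

Section 2 contains the theorem and its whole proof. Section 3 gives the consequences for algorithms. Section 4, which the proof does not use, shows that the bounds are sharp. Section 5 concludes.

\section{Phase retrieval with background information}
Let $n,k\geq1$ and $m\geq n+k$. Given the spectrum $\mathbf{b}$ and the background $\mathbf{y}\in\mathbb{R}^k$, the model of \cite{YW} is
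\begin{eqnarray}
&\mathbf{Find}~\mathbf{z}\in\mathbb{R}^{n+k}&\nonumber\\
&\mathrm{s.t.}~b_i=|\mathbf{F}_i^*\mathbf{z}|^2,~i=1,\cdots,m,&\label{model}\\
&z_{n+l}=y_l,~l=1,\cdots,k.&\nonumber
\end{eqnarray}
We write $\mathbf{z}=(\mathbf{x};\mathbf{y})$ with $\mathbf{x}\in\mathbb{R}^n$. Call $\mathbf{y}$ \emph{determining} if \eqref{model} has at most one solution for every $\mathbf{b}$.

\begin{theorem}\label{main}
Let $k\geq n$.
\begin{enumerate}
\item[(a)] If $m\geq2(n+k)-2$ and $y_k\neq0$, then $\mathbf{y}$ is determining.
\item[(b)] If $m\geq4n-2$ and the elements of $\mathbf{y}$ other than $y_n$ are fixed arbitrarily, then $\mathbf{y}$ is determining for all but at most $n$ values of $y_n$. In particular, if the $y_l$ are i.i.d.\ $\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$, then $\mathbf{y}$ is determining with probability 1.
\end{enumerate}
\end{theorem}

In either parity, \eqref{yw} gives $k\geq n$ and $m=n+k+p\geq4n-2$. So Theorem \ref{main} contains both situations of \cite{YW}.

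To prepare for the proof, pad every vector with zeros to length $m$ and read subscripts modulo $m$. The circular auto-correlation of $\mathbf{v}$ is $a_t(\mathbf{v})=\sum_{s=1}^{m}v_sv_{s+t}$. Expanding the square gives $|\mathbf{F}_i^*\mathbf{z}|^2=\sum_{t=0}^{m-1}a_t(\mathbf{z})e^{2\pi jit/m}$. By Fourier inversion, every solution of \eqref{model} satisfies
\begin{equation}\label{wk}
a_t(\mathbf{z})=\frac1m\sum_{i=1}^{m}b_ie^{-2\pi jit/m}.
\end{equation}
Write $\mathbf{z}=\mathbf{x}+\mathbf{w}$, where $w_{n+l}=y_l$ for $l=1,\cdots,k$ and the other elements of $\mathbf{w}$ are zero.

\begin{lemma}\label{diag}
Let $q$ be an integer with $2n\leq q\leq n+k$ and $m\geq2q-2$. Then every solution of \eqref{model} satisfies
\begin{equation}\label{sys}
(w_q\mathbf{I}+\mathbf{B})\mathbf{x}=\mathbf{c},
\end{equation}
where $\mathbf{c}\in\mathbb{R}^n$ depends only on $\mathbf{b}$ and $\mathbf{y}$, and $\mathbf{B}\in\mathbb{R}^{n\times n}$ depends only on the elements of $\mathbf{w}$ other than $w_q$. If $q=n+k$, then $\mathbf{B}$ is strictly lower triangular.
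\end{lemma}

\begin{proof}
We use the $n$ shifts $t=q-r$, $r=1,\cdots,n$, which carry a position of $\mathbf{x}$ to position $q$. For $1\leq s\leq n$, the positions $s+t$ and $s-t$ modulo $m$ are $q+s-r$ and $m-q+s+r$. The assumptions on $q$ give
\[
n<q+s-r\leq m-q+s+r\leq m.
\]
In particular $x_{s+t}=0$, so $a_t(\mathbf{x})=0$. Expanding $a_t(\mathbf{x}+\mathbf{w})$ therefore yields
\begin{equation}\label{rows}
\sum_{s=1}^{n}\big(w_{q+s-r}+w_{m-q+s+r}\big)x_s=a_{q-r}(\mathbf{z})-a_{q-r}(\mathbf{w}),\qquad r=1,\cdots,n.
\end{equation}
By \eqref{wk}, the right side depends only on $\mathbf{b}$ and $\mathbf{y}$.

The first subscript in \eqref{rows} equals $q$ exactly when $s=r$, and exceeds $q$ when $s>r$. The second is at least $q+s+r-2$, and it exceeds $q$ unless $r=s=1$ and $m=2q-2$. If $m=2q-2$, the two subscripts agree throughout the equation $r=1$, and we divide that equation by 2. Now $w_q$ occurs once in each diagonal coefficient and nowhere else, which is \eqref{sys}. Every other term on or above the diagonal has its subscript in $\{q+1,\cdots,m\}$, so it vanishes when $q=n+k$.
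\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices that the matrix in \eqref{sys} be invertible.

(a) Take $q=n+k$. The matrix is triangular, with $y_k\neq0$ on the diagonal.

(b) Take $q=2n$. The matrix is $y_n\mathbf{I}+\mathbf{B}$, so it is invertible unless $y_n$ is one of the at most $n$ eigenvalues of $-\mathbf{B}$. A Gaussian $y_n$ that is independent of $\mathbf{B}$ takes one of these values with probability 0.
\end{proof}

The same proof applies to any background in which $y_n$ has no atoms and is independent of the other elements. If $y_n$ is instead drawn independently and uniformly from $L$ gray levels, then $\mathbf{y}$ is determining with probability at least $1-n/L$.

\medskip
\textit{Remark}: Several ingredients come from earlier work. Taking linear equations from the auto-correlation is the principle of holography, and the equations \eqref{rows} are among those used in \cite{YW}. The triangular argument in (a) is the known one \cite{NQL,BP15,YW,BSLLC}. That a pinhole reference produces the identity matrix is classical, see \cite[Section 2.4.1]{BSLLC}. Fixing all variables but one is a standard device, used for example in \cite{Schwartz}. What we add is the choice of rows under which one element \emph{inside} an arbitrary background acts as the pinhole. All the rest, including the aliased terms, goes into $\mathbf{B}$, whose structure plays no role in (b).

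\section{Algorithm for the phase retrieval with background information}
The proof is constructive. One computes \eqref{wk} by an inverse Fourier transform and solves the $n$ equations \eqref{rows}, with $q=n+k$ in case (a) and $q=2n$ in case (b).

For $m=n+k$, Yuan and Wang instead apply projected gradient descent to
\[
f(\mathbf{u})=\frac{1}{2m}\sum_{i=1}^{m}\big(|\mathbf{F}_i^*\mathbf{u}|-b_i^{1/2}\big)^2
\quad\text{on}\quad
\Omega=\{\mathbf{u}\in\mathbb{R}^m: u_{n+l}=y_l,~l=1,\cdots,k\}.
\]
They use the generalized gradient
\[
\partial f(\mathbf{u})=\mathbf{u}-\frac1m\sum_{i=1}^{m}b_i^{1/2}\phi_i\mathbf{F}_i,
\]
where $\phi_i=\mathbf{F}_i^*\mathbf{u}/|\mathbf{F}_i^*\mathbf{u}|$, and $\phi_i=1$ if $\mathbf{F}_i^*\mathbf{u}=0$. As in \cite{YW}, a point $\mathbf{u}\in\Omega$ is called stationary if $\partial f(\mathbf{u})=\mathbf{0}$. This asks more than being a fixed point of the projected iteration. Their guarantee \cite[Theorem 5]{YW} follows from Theorem \ref{main} by their own argument, which we include for completeness.

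\begin{theorem}
Let $m=n+k$ and $k\geq3n-2$, and let the $y_l$ be i.i.d.\ $\mathcal{N}(\mu,\sigma^2)$ with $\sigma>0$. With probability 1, for every spectrum $\mathbf{b}$, any stationary point is the unique global minimizer of $f$ on $\Omega$.
\end{theorem}

\begin{proof}
The vectors $\mathbf{F}_i$ are orthogonal with squared norm $m$. Hence $\partial f(\mathbf{u})=\mathbf{0}$ gives $\mathbf{F}_i^*\mathbf{u}=b_i^{1/2}\phi_i$ for all $i$, so $f(\mathbf{u})=0$. The zeros of $f$ in $\Omega$ are the solutions of \eqref{model}, and Theorem \ref{main}(b) allows only one.
\end{proof}

\section{Examples and sharpness}
\subsection{The exceptional values}
Let $n=2$, $k=4$, $m=6$ and $q=4$. The matrix in \eqref{sys} is
\[
y_2\mathbf{I}+\begin{pmatrix}0&y_3\\ y_1+y_3&y_4\end{pmatrix}.
\]
For $\mathbf{y}=(0,\lambda,1,0)$ it is singular exactly when $\lambda=\pm1$. Both values give true ambiguities. Indeed, the signed reflection $z_s\mapsto\lambda z_{3-s}$ then preserves the spectrum and the background, and it replaces $(x_1,x_2)$ by $\lambda(x_2,x_1)$. So the count in Theorem \ref{main}(b) is attained for $n=2$.

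\subsection{The length of the background information}
Neither of the conditions $k\geq n$ and $m\geq4n-2$ in Theorem \ref{main}(b) can be weakened.

\begin{theorem}\label{sharp}
If $k<n$, then no $\mathbf{y}$ is determining. If $k\geq n$ and $m\leq4n-3$, then the determining backgrounds form a Lebesgue null set.
\end{theorem}

\begin{proof}
Let $k<n$. The two vectors $(-y_k,\cdots,-y_1,\epsilon,\cdots,\epsilon,y_1,\cdots,y_k)$ of length $n+k$, with $\epsilon=\pm1$, are negated reflections of each other. They have the same spectrum and the same background.

Now let $k\geq n$ and $m\leq4n-3$. Put $h=\lfloor m/2\rfloor$ and $q=h+2$, so that $n+2\leq q\leq2n$. For $\mathbf{d}\in\mathbb{R}^n$ define
\[
C_t(\mathbf{d},\mathbf{v})=\sum_{s=1}^{n}d_s(v_{s+t}+v_{s-t})=\tfrac12\big(a_t(\mathbf{v}+\mathbf{d})-a_t(\mathbf{v}-\mathbf{d})\big).
\]
We have $a_t=a_{m-t}$, and $C_t(\mathbf{d},\mathbf{u})=0$ for $\mathbf{u}\in\mathbb{R}^n$ and $n\leq t\leq h$. Hence $(\mathbf{u}+\mathbf{d};\mathbf{y})$ and $(\mathbf{u}-\mathbf{d};\mathbf{y})$ have the same spectrum if
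\begin{align}
C_t(\mathbf{d},\mathbf{w})&=0,&&t=n,\cdots,h,\label{first}\\
C_t(\mathbf{d},\mathbf{u})&=-C_t(\mathbf{d},\mathbf{w}),&&t=0,\cdots,n-1.\label{second}
\end{align}
Fix $d_1=1$, and $d_s=0$ for $s>q-n$. Then \eqref{first} is a square linear system for $d_2,\cdots,d_{q-n}$. With its solution inserted, \eqref{second} is a square linear system for $\mathbf{u}$. The two determinants are rational functions of $\mathbf{y}$, and a nonzero real polynomial vanishes only on a null set. So it suffices to find one $\mathbf{y}$ for which both systems are nonsingular.

Take $w_q=1$, take $w_{m-h}=-1$ if $m-h>n$, and set all other elements to zero. This is a valid background, because $m-h<q\leq n+k$. In the equation $t=q-r$ of \eqref{first}, where $2\leq r\leq q-n$, the coefficient of $d_s$ is $w_{q+s-r}+w_{m-q+s+r}$. Both subscripts lie in $\{n+1,\cdots,m\}$, and the second is at least $q+s+r-4$. So the matrix with $2\leq r,s\leq q-n$ is lower triangular, with diagonal elements 1 or 2.

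For $s=1$ the two subscripts add up to $m+2=q+(m-h)$, so the two terms either cancel or both vanish. The solution of \eqref{first} is therefore $\mathbf{d}=(1,0,\cdots,0)$. The left sides of \eqref{second} then become $2u_1,u_2,\cdots,u_n$, and this system is nonsingular too.
\end{proof}

\section{Conclusion}
Both uniqueness statements of Yuan and Wang follow from the single system \eqref{sys}, in which one element of the background multiplies the identity matrix. Choosing the last element gives the deterministic statement. Choosing the $n$th gives the Gaussian one, with at most $n$ exceptional values of that element.

By Theorem \ref{sharp}, the conditions $k\geq n$ and $m\geq4n-2$ are exactly what a Gaussian background needs in order to determine all signals at once. That theorem does not exclude smaller thresholds for one signal fixed in advance, or for a specially designed background. We have not treated those questions, nor the conditioning of \eqref{sys} under noise.

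\begin{thebibliography}{10}

\bibitem{BBE}
T.~Bendory, R.~Beinert, and Y.~C. Eldar.
\newblock Fourier phase retrieval: Uniqueness and algorithms.
\newblock {\em arXiv:1705.09590}, 2017.

\bibitem{Hayes}
M.~H. Hayes.
\newblock The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform.
\newblock {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, 30(2):140--154, 1982.

\bibitem{BP15}
R.~Beinert and G.~Plonka.
\newblock Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes.
\newblock {\em Journal of Fourier Analysis and Applications}, 21(6):1169--1198, 2015.

\bibitem{BP16}
R.~Beinert and G.~Plonka.
\newblock Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain.
\newblock {\em arXiv:1604.04493}, 2016.

\bibitem{NQL}
S.~H. Nawab, T.~F. Quatieri, and J.~S. Lim.
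\newblock Signal reconstruction from short-time Fourier transform magnitude.
\newblock {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, 31(4):986--998, 1983.

\bibitem{GF}
M.~Guizar-Sicairos and J.~R. Fienup.
\newblock Holography with extended reference by autocorrelation linear differential operation.
\newblock {\em Optics Express}, 15(26):17592--17612, 2007.

\bibitem{BSLLC}
D.~A. Barmherzig, J.~Sun, P.-N. Li, T.~J. Lane, and E.~J. Cand\`es.
\newblock Holographic phase retrieval and reference design.
\newblock {\em arXiv:1901.06453}, 2019.

\bibitem{YW}
Z.~Yuan and H.~Wang.
\newblock Phase retrieval with background information.
\newblock {\em arXiv:1802.01256}, 2018.

\bibitem{YYLW}
Z.~Yuan, H.~Yang, N.~Leng, and H.~Wang.
\newblock Phase retrieval with background information: Decreased references and efficient methods.
\newblock {\em arXiv:2308.08328}, 2023.

\bibitem{Schwartz}
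J.~T. Schwartz.
\newblock Fast probabilistic algorithms for verification of polynomial identities.
\newblock {\em Journal of the ACM}, 27(4):701--717, 1980.

\end{thebibliography}
\end{document}
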